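\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\q}[1]{\breve{\mathbf{#1}}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\qi}{\mathtt{i}}
\newcommand{\qj}{\mathtt{j}}
\newcommand{\qk}{\mathtt{k}}
\newcommand{\qmu}{\breve{\mu}}

\begin{document}
\title{Optimal Block Diagonalization of Quaternion Circulant Matrices\\ by Redundant Transforms}
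\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Ng showed that a permuted quaternion Fourier matrix reduces every quaternion circulant matrix to blocks of sizes one and two. We determine all the block sizes that can be obtained with a fixed pair of transforms, where the transforms may be rectangular and need only be real-linear. Blocks of sizes $\ell_1,\ldots,\ell_s$ can be obtained for all $n\times n$ quaternion circulant matrices if and only if
$\sum_i\lfloor 3\ell_i/2\rfloor\ge\lfloor(3n-1)/2\rfloor$.
In particular, the 2-by-2 blocks can be removed altogether: two real matrices with orthonormal columns and $\lfloor(3n-1)/2\rfloor$ rows give an exact diagonal form in $O(n\log n)$ operations, and no smaller number of rows works. The classification extends to multilevel circulant matrices. Below the threshold, we bound the error of diagonal approximation from below in terms of the condition number of the output transform. For square orthogonal transforms and white random kernels, we show that the Fourier transform, with suitable row and column permutations, minimizes the mean square error for every sparsity pattern. As an application, we find the exact number of quaternion products needed in a bilinear formula for quaternion cyclic convolution.
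\end{abstract}

\section{Introduction}

We use the notation of \cite{PN}. Thus $\Q$ is the quaternion algebra, with imaginary units $\qi,\qj,\qk$. Bold letters denote vectors and matrices, and a breve indicates quaternion entries. The conjugate transpose is written $^*$, and $\breve p\cdot\breve q$ is the Euclidean inner product on $\Q=\R^4$. A unit pure quaternion $\qmu$ has real part zero and modulus one, so that $\qmu^2=-1$.

Sans serif letters denote real-linear maps between spaces $\Q^n=\R^{4n}$, and $\op L^T$ is the real transpose of $\op L$. A quaternion matrix $\q A$ is identified with the map $\q x\mapsto\q A\q x$, whose real transpose is $\q A^*$. \emph{All ranks and dimensions are taken over $\R$.} We write $\|\cdot\|_2$ for the Euclidean and operator norms, and put $\|\op L\|_F^2=\frac14\tr(\op L^T\op L)$. For a quaternion matrix this is the sum of the squared moduli of its entries.

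\subsection{Quaternion Circulant Matrices}

Let $G$ be a finite abelian group of order $n$. A \emph{quaternion circulant matrix over $G$} is a matrix
\[
\q C=(\breve c_{g-g'})_{g,g'\in G}\in\Q^{n\times n},
\]
and $\q c=(\breve c_g)$ is its \emph{convolution kernel}. The cyclic group $\mathbb Z_n$ gives ordinary circulant matrices, and products of cyclic groups give multilevel ones. Throughout the paper,
\[
m=\tfrac12\,\#\{g\in G:2g\neq0\}.
\]
Since $G$ is isomorphic to its dual, $m$ is also the number of conjugate pairs of nonreal characters. For $G=\mathbb Z_n$ we have $m=\lfloor(n-1)/2\rfloor$ and $n+m=\lfloor(3n-1)/2\rfloor$.

For a unit pure quaternion $\qmu$, the quaternion Fourier matrix $\q F_{\qmu}$ has one row $n^{-1/2}(\exp(-\qmu\theta(g)))_{g\in G}$ for each character $\exp(\qi\theta(g))$ of $G$. The main theorem of Pan and Ng \cite[Theorem 1]{PN} concerns $G=\mathbb Z_n$. It states that, after a fixed permutation, $\q F_{\qmu}\q C\q F_{\qmu}^*$ is block diagonal with $m$ blocks of size two and $n-2m$ blocks of size one.

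\subsection{The Contribution}

That theorem describes the effect of one transform. We ask what can be achieved by any fixed transforms.

\begin{defn}\label{def:adm}
A \emph{pattern} is a list $\ell=(\ell_1,\ldots,\ell_s)$ of positive integers. Its \emph{order} is $N=\sum_i\ell_i$. A matrix \emph{has pattern $\ell$} if it equals $\Diag(\q D_1,\ldots,\q D_s)$ with $\q D_i\in\Q^{\ell_i\times\ell_i}$. The pattern is \emph{admissible} for $G$ if there are real-linear maps $\op R:\Q^n\to\Q^N$ and $\op L:\Q^N\to\Q^n$ such that every quaternion circulant matrix $\q C$ over $G$ can be written as
\begin{equation}\label{eq:LDR}
\q C=\op L\,\q D\,\op R,\qquad \q D\text{ of pattern }\ell .
\end{equation}
\end{defn}

The maps $\op L,\op R$ are the same for all $\q C$. They may be rectangular quaternion matrices, or left, right or two-sided quaternion Fourier transforms, and they may mix the four real components in any linear way. Nothing is assumed about how $\q D$ depends on $\q C$.

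Our main result, Theorem~\ref{thm:main}, is that $\ell$ is admissible if and only if
\begin{equation}\label{eq:crit}
N\ge n\qquad\text{and}\qquad\sum_{i=1}^s\Big\lfloor\frac{3\ell_i}{2}\Big\rfloor\ge n+m .
\end{equation}
For cyclic $G$ the second condition implies the first. The pattern of Pan and Ng is one case of equality in \eqref{eq:crit}. Each additional coordinate removes exactly one of their 2-by-2 blocks, and at $N=n+m$ the middle factor becomes diagonal. Every admissible pattern is attained by fast real transforms with orthonormal columns and with $\|\q D\|_2\le2\|\q C\|_2$.

We prove three further results.
\begin{itemize}
\item If one transform is used on both sides, that is, $\op L=\op R^T$, the least order of a diagonal form is $n+2m$ (Theorem~\ref{thm:single}).
\item If $N<n+m$ and $\op L$ is surjective with condition number $\kappa$, the worst relative error of diagonal approximation in the operator norm is at least $\frac1{4\kappa}\big(1-\frac N{n+m}\big)$ (Theorem~\ref{thm:robust}).
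\item For white random kernels and any prescribed $n\times n$ sparsity pattern, a pair of permuted Fourier matrices has the least mean square error among all pairs of orthogonal maps of $\R^{4n}$. For a block pattern of order $n$, this error, suitably normalized, is exactly the amount by which \eqref{eq:crit} fails (Theorem~\ref{thm:mse}).
\end{itemize}

Section 2 treats exact block diagonalization and Section 3 treats approximation. Section 4 gives applications to convolution and to the tensor $t$-product. Section 5 concludes.

\subsection{Remarks}

Several papers have refined the Fourier reduction. Lailoune, Loi and Serra-Capizzano \cite{LLS} adapted it to block multilevel circulant matrices. Zhang, Zhao and Li \cite{ZZL} showed that each paired block is unitarily similar to a complex matrix, and used this to repair the tensor singular value decomposition of \cite{PN}. Sfikas and Retsinas \cite{SR} related the Fourier matrix to left eigenvalues. Convolution formulas with several terms appear in \cite{PDC,DB}. Zheng and Ni \cite{ZN} asked which unitary quaternion matrices diagonalize all quaternion circulant matrices. They excluded three candidates, reduced the question to eight simultaneous diagonalization conditions, and then passed to octonions. To our knowledge, neither the classification \eqref{eq:crit} nor a lower bound for redundant real-linear transforms has appeared before.

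The ingredients of our construction are classical. It combines the real Fourier transform with Gauss's three-multiplication rule for complex numbers, in the symmetric form studied in \cite{FL,DL}. The number $n+m$ is also Winograd's count of \emph{real} multiplications for \emph{real} cyclic convolution \cite{W}. The main new point is necessity, which does not follow from Winograd's theorem. Enlarging the scalars can lower the count: over the complex numbers, $n$ products suffice. Our proof shows that quaternion convolution admits no such saving.

We also borrow some standard ideas. Sylvester's inequality is a common tool for tensor rank bounds; see \cite{WS}. Enlarging the dimension to reach a diagonal form is used for real quadratic forms in \cite{WJ}. Restrictions of direct sums of real division algebras are studied in \cite{BDE}, for the different problem of subrank. The frame in Theorem~\ref{thm:single} is the tetrahedral frame familiar from quantum measurement \cite{RBSC}. The use of doubly stochastic matrices in Theorem~\ref{thm:mse} follows Hoffman and Wielandt \cite{HW}.

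\begin{example}
Let $G=\mathbb Z_4$, so that $m=1$. The Fourier form has one 2-by-2 block and two scalar blocks. Put $\breve a=\breve c_0-\breve c_2$, $\breve b=\breve c_1-\breve c_3$ and $\breve h_\pm=(\breve c_0+\breve c_2)\pm(\breve c_1+\breve c_3)$. Let
\[
\bo V=\frac12\begin{pmatrix}
2/\sqrt3&0&-2/\sqrt3&0\\
-1/\sqrt3&1&1/\sqrt3&-1\\
-1/\sqrt3&-1&1/\sqrt3&1\\
1&1&1&1\\
1&-1&1&-1
\end{pmatrix},
\]
and let $\bo U$ be $\bo V$ with its second and third rows exchanged. Then $\bo U^T\bo U=\bo V^T\bo V=\bo I_4$ and
\[
\q C=\bo U^T\Diag\big(2\breve a,\ -\breve a+\sqrt3\,\breve b,\ -\breve a-\sqrt3\,\breve b,\ \breve h_+,\ \breve h_-\big)\bo V .
\]
By Theorem~\ref{thm:main}, no fixed transforms achieve this with four diagonal entries.
\end{example}

\section{Exact Block-Diagonalization}

\subsection{Preliminaries}

We first record the known Fourier reduction in a real basis. For $\breve a,\breve b\in\Q$, put
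\[
\q B(\breve a,\breve b)=\begin{pmatrix}\breve a&-\breve b\\ \breve b&\breve a\end{pmatrix}
=\breve a\,\bo I_2+\breve b\,\bo J,\qquad
\bo J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Choose one character $\exp(\qi\theta_k(g))$ from each nonreal conjugate pair, $1\le k\le m$. Let $\psi_1,\ldots,\psi_{n-2m}$ be the real characters. Let $\bo W\in\R^{n\times n}$ have the rows
\[
\sqrt{2/n}\,(\cos\theta_k(g))_g,\qquad\sqrt{2/n}\,(\sin\theta_k(g))_g\qquad(k=1,\ldots,m),
\]
followed by the rows $n^{-1/2}(\psi_r(g))_g$. The orthogonality of characters shows that $\bo W$ is orthogonal.

\begin{lemma}\label{lem:fourier}
For every quaternion circulant matrix $\q C$ over $G$,
\begin{equation}\label{eq:fourier}
\bo W\q C\bo W^T=\Diag\big(\q B(\breve a_1,\breve b_1),\ldots,\q B(\breve a_m,\breve b_m),\breve h_1,\ldots,\breve h_{n-2m}\big),
\end{equation}
where
\[
\breve a_k=\sum_g\breve c_g\cos\theta_k(g),\qquad
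\breve b_k=\sum_g\breve c_g\sin\theta_k(g),\qquad
\breve h_r=\sum_g\breve c_g\psi_r(g).
\]
Every choice of the quaternions $\breve a_k,\breve b_k,\breve h_r$ comes from exactly one $\q C$.
\end{lemma}

\begin{proof}
Let $\q y=\q C\q x$, and put $\breve p=\sum_g\breve x_g\cos\theta_k(g)$ and $\breve q=\sum_g\breve x_g\sin\theta_k(g)$. Since $\theta_k$ is additive modulo $2\pi$, the addition formulas give
\[
\sum_g\breve y_g\cos\theta_k(g)=\breve a_k\breve p-\breve b_k\breve q,\qquad
\sum_g\breve y_g\sin\theta_k(g)=\breve b_k\breve p+\breve a_k\breve q .
\]
Likewise $\sum_g\breve y_g\psi_r(g)=\breve h_r\sum_g\breve x_g\psi_r(g)$. This is \eqref{eq:fourier}. The coefficients are nonzero real multiples of the entries of $\bo W\q c$, which proves the last assertion.
\end{proof}

Let $\bo K=\bo W^T\Diag(\bo J,\ldots,\bo J,0,\ldots,0)\bo W$, with $m$ copies of $\bo J$. By Lemma~\ref{lem:fourier}, this real skew-symmetric matrix is circulant. It supplies the test matrices for our lower bounds.

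\begin{lemma}\label{lem:K}
For every unit pure quaternion $\qmu$, the null space of the circulant matrix $\bo I+\qmu\bo K$ has dimension $4m$.
\end{lemma}

\begin{proof}
The form \eqref{eq:fourier} of this matrix has $m$ blocks
\[
\q B(1,\qmu)=\begin{pmatrix}1\\ \qmu\end{pmatrix}\begin{pmatrix}1&-\qmu\end{pmatrix},
\]
and its scalar blocks equal $1$. Each 2-by-2 block has the four-dimensional null space $\breve x_1=\qmu\breve x_2$.
\end{proof}

The next lemma is the three-multiplication rule. Its coefficients are real, so it applies to quaternion entries.

\begin{lemma}\label{lem:three}
For $t=0,1,2$, let $\phi_t=2\pi t/3$ and $\bo w_t=(\cos\phi_t,\sin\phi_t)^T$. Put
\[
\bo V_0=\sqrt{2/3}\,(\bo w_0\ \bo w_1\ \bo w_2)^T,\qquad\bo U_0=\bo V_0\Diag(1,-1).
\]
Then $\bo U_0^T\bo U_0=\bo V_0^T\bo V_0=\bo I_2$, and for all $\breve a,\breve b\in\Q$,
\[
\q B(\breve a,\breve b)=\bo U_0^T\Diag(\breve d_0,\breve d_1,\breve d_2)\bo V_0,\qquad
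\breve d_t=2(\breve a\cos\phi_t+\breve b\sin\phi_t).
\]
Moreover, $|\breve d_t|\le2\|\q B(\breve a,\breve b)\|_2$.
\end{lemma}

\begin{proof}
Since $2\phi_t\equiv-\phi_t\pmod{2\pi}$,
\[
\tfrac23\bo w_t\bo w_t^T=\tfrac13\bo I_2+\tfrac13\begin{pmatrix}\cos\phi_t&-\sin\phi_t\\-\sin\phi_t&-\cos\phi_t\end{pmatrix}.
\]
Summing over $t$ gives the orthonormality. We also have $\sum_t\breve d_t=0$, $\sum_t\breve d_t\cos\phi_t=3\breve a$ and $\sum_t\breve d_t\sin\phi_t=3\breve b$. Hence
\[
\bo V_0^T\Diag(\breve d_0,\breve d_1,\breve d_2)\bo V_0=\begin{pmatrix}\breve a&-\breve b\\-\breve b&-\breve a\end{pmatrix},
\]
and multiplying on the left by $\Diag(1,-1)$ gives the factorization. The bound follows from $\breve d_t=2\bo w_t^T\q B(\breve a,\breve b)\bo w_0$.
\end{proof}

The lower bound needs two facts about ranks.

\begin{lemma}\label{lem:generic}
Let $\q A(\theta)=\q A_0+\q A_1\cos\theta+\q A_2\sin\theta$, where $\q A_0,\q A_1,\q A_2$ are quaternion matrices of the same size. There is an integer $r\ge0$ such that $\rank\q A(\theta)=4r$ for all but finitely many $\theta$ modulo $2\pi$.
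\end{lemma}

\begin{proof}
The image of a quaternion matrix is a right vector space over $\Q$, so its real dimension is a multiple of four. Let $4r$ be the largest rank of $\q A(\theta)$. If $r>0$, some minor of order $4r$ of the real matrix of $\q A(\theta)$ is a nonzero trigonometric polynomial. It has finitely many zeros modulo $2\pi$.
\end{proof}

\begin{lemma}\label{lem:sylv}
Let $\op R:\R^d\to\R^{d'}$, $\op L:\R^{d'}\to\R^d$ and $\op A,\op B:\R^{d'}\to\R^{d'}$ be linear, and suppose that $\op L(\op A+\op B)\op R$ is invertible. Put $X=\im\op A+\im\op B$ and $Y=\im\op A^T+\im\op B^T$. Then
\[
\rank(\op L\op A\op R)\ge\rank\op A+2d-\dim X-\dim Y .
\]
\end{lemma}

\begin{proof}
Both $\op A$ and $\op B$ vanish on $Y^\perp$ and take values in $X$. Let $\op A_0,\op B_0:Y\to X$ be their restrictions. Let $\op L_0$ be the restriction of $\op L$ to $X$, and let $\op R_0$ be $\op R$ followed by the orthogonal projection onto $Y$. Then $\op L\op A\op R=\op L_0\op A_0\op R_0$, $\op L\op B\op R=\op L_0\op B_0\op R_0$ and $\rank\op A_0=\rank\op A$.

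By hypothesis, $\op R_0$ is injective and $\op L_0$ is surjective. Restricting $\op A_0$ to $\im\op R_0$ lowers its rank by at most $\dim Y-d$. Composing with $\op L_0$ lowers it by at most $\dim\ker\op L_0=\dim X-d$.
\end{proof}

\subsection{Block-Diagonalization}

\begin{theorem}\label{thm:main}
Let $G$ be a finite abelian group of order $n$, and let $\ell=(\ell_1,\ldots,\ell_s)$ be a pattern of order $N$. The following are equivalent.
\begin{enumerate}
\item[(a)] $N\ge n$ and $\sum_i\lfloor3\ell_i/2\rfloor\ge n+m$.
\item[(b)] There are $\bo U,\bo V\in\R^{N\times n}$ with $\bo U^T\bo U=\bo V^T\bo V=\bo I_n$ such that every quaternion circulant matrix over $G$ can be written as
\[
\q C=\bo U^T\q D\bo V,
\]
where $\q D$ has pattern $\ell$, depends real-linearly on $\q C$, and satisfies $\|\q D\|_2\le2\|\q C\|_2$.
\item[(c)] The pattern $\ell$ is admissible for $G$.
\item[(d)] There is one pair of real-linear maps $\op L,\op R$ for which each of the three matrices $\bo I$, $\qi\bo K$, $\qj\bo K$ has the form \eqref{eq:LDR}.
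\end{enumerate}
For $G=\mathbb Z_n$, condition (a) is equivalent to $\sum_i\lfloor3\ell_i/2\rfloor\ge\lfloor(3n-1)/2\rfloor$.
\end{theorem}

\begin{proof}
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

\smallskip
(a)$\Rightarrow$(b). Put $\tau=\sum_i\lfloor\ell_i/2\rfloor$ and $p=\min(m,\tau)$. Since $\sum_i\lfloor3\ell_i/2\rfloor=N+\tau$, condition (a) says that $N\ge n+m-p$.

Keep $p$ of the 2-by-2 blocks in \eqref{eq:fourier}, and factor the other $m-p$ by Lemma~\ref{lem:three}. This gives $\q C=\bo U_1^T\q D'\bo V_1$, where
\[
\bo U_1=\Diag(\bo I_{2p},\bo U_0,\ldots,\bo U_0,\bo I_{n-2m})\bo W,\qquad
\bo V_1=\Diag(\bo I_{2p},\bo V_0,\ldots,\bo V_0,\bo I_{n-2m})\bo W .
\]
Both matrices have orthonormal columns. The matrix $\q D'$ has order $n+m-p$ and consists of $p$ blocks of size two together with scalar blocks. It depends real-linearly on $\q C$, and $\|\q D'\|_2\le2\|\q C\|_2$.

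Append zero rows to $\bo U_1,\bo V_1$, and zero scalar blocks to $\q D'$, until the order is $N$. Since $p\le\tau$, we can choose $p$ disjoint pairs of indices, each lying inside one block of $\ell$. Permute the indices so that the 2-by-2 blocks occupy these pairs, and apply the same permutation to the rows of both transforms. The middle factor now has pattern $\ell$.

\smallskip
(d)$\Rightarrow$(a). The identity of $\Q^n$ factors through $\Q^N$, so $N\ge n$. Let $\q D^{(0)},\q D^{(1)},\q D^{(2)}$ be middle factors of $\bo I,\qi\bo K,\qj\bo K$, and put
\[
\q D(\theta)=\q D^{(0)}+\q D^{(1)}\cos\theta+\q D^{(2)}\sin\theta=\Diag(\q D_1(\theta),\ldots,\q D_s(\theta)).
\]
By real linearity,
\begin{equation}\label{eq:circle}
\op L\q D(\theta)\op R=\bo I+(\qi\cos\theta+\qj\sin\theta)\bo K .
\end{equation}
By Lemma~\ref{lem:K}, this matrix has rank $4(n-m)$ for every $\theta$.

Apply Lemma~\ref{lem:generic} to each of the $s$ blocks. Choose $\theta$ so that neither $\theta$ nor $\theta+\pi$ is exceptional for any block. Then there are integers $r_i\ge0$ with
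\[
\rank\q D_i(\theta)=\rank\q D_i(\theta+\pi)=4r_i\qquad(i=1,\ldots,s).
\]
Take $\op A=\q D(\theta)$ and $\op B=\q D(\theta+\pi)$. By \eqref{eq:circle}, $\op L(\op A+\op B)\op R=2\bo I$, so Lemma~\ref{lem:sylv} applies with $d=4n$.

The spaces $X$ and $Y$ of that lemma are direct sums over the blocks. The $i$th summand of either space lies in $\Q^{\ell_i}$ and is the sum of two subspaces of dimension $4r_i$. Therefore
\[
\dim X,\ \dim Y\le4\sum_i\min(\ell_i,2r_i).
\]
The lemma gives
\[
4(n-m)\ge4\sum_ir_i+8n-8\sum_i\min(\ell_i,2r_i),
\]
that is,
\begin{equation}\label{eq:key}
n+m\le\sum_i\big(2\min(\ell_i,2r_i)-r_i\big).
\end{equation}
If $2r_i\le\ell_i$, the $i$th term is $3r_i\le\lfloor3\ell_i/2\rfloor$. Otherwise $r_i\ge\lceil\ell_i/2\rceil$, and the term is $2\ell_i-r_i\le\lfloor3\ell_i/2\rfloor$. This proves (a).

\smallskip
Finally, let $G=\mathbb Z_n$. If $N\le n-1$, then $\sum_i\lfloor3\ell_i/2\rfloor\le\lfloor(3n-3)/2\rfloor<n+m$. Hence the second condition in (a) implies the first.
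\end{proof}

\begin{corollary}\label{cor:diag}
A pattern of order $N\ge n$ with $p$ blocks of size two and all other blocks of size one is admissible if and only if $p\ge m-(N-n)$. In particular, the diagonal pattern of order $N$ is admissible if and only if $N\ge n+m$.
\end{corollary}

\begin{proof}
For such a pattern, $\sum_i\lfloor3\ell_i/2\rfloor=N+p$.
\end{proof}

\begin{remark}
With $N=n$, the corollary shows that none of the 2-by-2 blocks of \cite{PN} can be split, whatever real-linear transforms are used. Larger blocks need not compensate. For $G=\mathbb Z_7$, the patterns $(2,2,2,1)$ and $(3,3,1,1)$ are admissible, but $(3,3,1)$ is not.
\end{remark}

\begin{remark}
The rounding in \eqref{eq:crit} comes from the fact that the $r_i$ in \eqref{eq:key} are integers, which holds because $\Q$ is a division algebra. Without it, a scalar block could contribute $3/2$ instead of $1$, and the argument would not force any redundancy.
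\end{remark}

Algorithm~\ref{alg} summarizes the diagonal case. Multiplication by $\bo W$ or $\bo W^T$ is done by ordinary fast Fourier transforms on the four real components. Thus computing $\q D$, and applying $\bo U$, $\bo V$ or their transposes to a vector, each cost $O(n\log n)$ operations. The matrices $\bo U,\bo V$ need not be stored.

\begin{algorithm}[h]
\caption{Diagonal form of least order}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The convolution kernel $\q c\in\Q^n$ of $\q C$.
\ENSURE A diagonal $\q D$ of order $n+m$ with $\q C=\bo U^T\q D\bo V$, where\\
$\bo U=\Diag(\bo U_0,\ldots,\bo U_0,\bo I_{n-2m})\bo W$ and $\bo V=\Diag(\bo V_0,\ldots,\bo V_0,\bo I_{n-2m})\bo W$.
\STATE Compute the coefficients $\breve a_k,\breve b_k,\breve h_r$ of Lemma~\ref{lem:fourier} by fast Fourier transforms.
\STATE For $k=1,\ldots,m$, form the triple $(2\breve a_k,\ -\breve a_k+\sqrt3\,\breve b_k,\ -\breve a_k-\sqrt3\,\breve b_k)$.
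\STATE Place these triples, followed by $\breve h_1,\ldots,\breve h_{n-2m}$, on the diagonal of $\q D$.
\end{algorithmic}
\end{algorithm}

\subsection{Diagonalization by a Single Transform}

In Algorithm~\ref{alg}, the matrices $\bo U$ and $\bo V$ differ by a row permutation. Requiring the two transforms to be equal doubles the number of extra coordinates.

\begin{theorem}\label{thm:single}
There is a real-linear map $\op R:\Q^n\to\Q^N$ such that every quaternion circulant matrix over $G$ equals $\op R^T\q D\op R$ for some diagonal quaternion matrix $\q D$ if and only if $N\ge n+2m$. In that case $\op R$ can be taken to be a quaternion matrix with orthonormal columns.
\end{theorem}

\begin{proof}
Suppose that $\q C=\op R^T\q D\op R$ is Hermitian. Transposing and averaging, we may replace $\q D$ by the real diagonal matrix $(\q D+\q D^*)/2$. So the Hermitian circulant matrices lie in a space of dimension at most $N$. In \eqref{eq:fourier} they correspond to real $\breve a_k$, pure $\breve b_k$ and real $\breve h_r$. They therefore form a space of dimension $4m+(n-2m)=n+2m$.

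For the converse, let $\qmu_1,\ldots,\qmu_4$ be the quaternions $(\pm\qi\pm\qj\pm\qk)/\sqrt3$ with an even number of minus signs. They satisfy
\begin{equation}\label{eq:tetra}
\sum_t\qmu_t=0,\qquad\sum_t(\qmu_t\cdot\breve q)\,\qmu_t=\tfrac43(\breve q-\re\breve q)\quad(\breve q\in\Q).
\end{equation}
Let $\q T\in\Q^{4\times2}$ have the rows $\frac12(1,-\qmu_t)$. If each $\breve d_t$ commutes with $\qmu_t$, direct multiplication gives
\begin{equation}\label{eq:T}
\q T^*\Diag(\breve d_1,\ldots,\breve d_4)\q T=\q B\Big(\tfrac14\sum_t\breve d_t,\ \tfrac14\sum_t\breve d_t\qmu_t\Big).
\end{equation}
Taking $\breve d_t=1$ shows that $\q T^*\q T=\bo I_2$. Given $\breve a,\breve b$, take
\[
\breve d_t=(\re\breve a+3\,\qmu_t\cdot\breve b)+(-\re\breve b+3\,\qmu_t\cdot\breve a)\,\qmu_t .
\]
By \eqref{eq:tetra}, the right side of \eqref{eq:T} is then $\q B(\breve a,\breve b)$. Hence $\op R=\Diag(\q T,\ldots,\q T,\bo I_{n-2m})\bo W$ works for $N=n+2m$. For larger $N$, append zero rows.
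\end{proof}

\section{Approximate Block-Diagonalization}

We now measure the error that remains when a pattern is not admissible.

\subsection{Redundant Transforms}

For a surjective map $\op L$, let $\sigma_{\max}$ and $\sigma_{\min}$ be its largest and smallest nonzero singular values. Its condition number is $\kappa=\sigma_{\max}/\sigma_{\min}$. For example, $\kappa=1$ when $\op L\op L^T$ is the identity.

\begin{theorem}\label{thm:robust}
Let $n\le N<n+m$. Let $\op R:\Q^n\to\Q^N$ be any real-linear map, and let $\op L:\Q^N\to\Q^n$ be real-linear and surjective with condition number $\kappa$. Then one of the circulant matrices $\q C\in\{\bo I,\qi\bo K,\qj\bo K,\qk\bo K\}$, each of which has operator norm one, satisfies
\[
\|\q C-\op L\q D\op R\|_2\ge\frac1{4\kappa}\Big(1-\frac N{n+m}\Big)
\]
for every diagonal $\q D\in\Q^{N\times N}$.
\end{theorem}

\begin{proof}
Put $\delta=n+m-N$ and $\eta=\delta/(n+m)\in(0,1)$. Choose diagonal matrices $\q D^{(0)},\ldots,\q D^{(3)}$ that minimize the errors for the four test matrices, in the order listed. Let $\varepsilon$ be the largest of these errors. For a unit pure quaternion $\qmu=\mu_1\qi+\mu_2\qj+\mu_3\qk$, put $\q D(\qmu)=\q D^{(0)}+\sum_{\alpha=1}^3\mu_\alpha\q D^{(\alpha)}$. Then
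\begin{equation}\label{eq:err}
\|\bo I+\qmu\bo K-\op L\q D(\qmu)\op R\|_2\le(1+\sqrt3)\varepsilon .
\end{equation}

Let $\breve d_t(\qmu)$ and $\breve d_t^{(0)}$ be the $t$th diagonal entries of $\q D(\qmu)$ and $\q D^{(0)}$. Call $t$ \emph{bad} if $|\breve d_t(\qmu)|<\eta|\breve d_t^{(0)}|$. We claim that each $t$ is bad with probability at most $\eta$ when $\qmu$ is uniform on the sphere of unit pure quaternions.

If $\breve d_t^{(0)}=0$, then $t$ is never bad. Otherwise,
\[
\re\big((\breve d_t^{(0)})^{-1}\breve d_t(\qmu)\big)=1+\breve w\cdot\qmu
\]
for a fixed pure quaternion $\breve w$, and $t$ can be bad only if $|1+\breve w\cdot\qmu|<\eta$. Put $\rho=|\breve w|$. This event is impossible if $\rho\le1-\eta$. For larger $\rho$ we use the fact that $\breve w\cdot\qmu$ is uniform on $[-\rho,\rho]$. If $1-\eta<\rho<1$, the probability is $(\rho-1+\eta)/(2\rho)\le\eta/2$. If $\rho\ge1$, it is at most $2\eta/(2\rho)\le\eta$. This proves the claim.

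The expected number of bad indices is at most $N\eta<\delta$. Fix $\qmu$ with at most $\delta-1$ bad indices. On the null space of $\bo I+\qmu\bo K$, which has dimension $4m$, impose the real-linear conditions
\[
(\op R\q x)_t=0\ \text{ for all bad }t,\qquad\q D(\qmu)\op R\q x\perp\ker\op L .
\]
These amount to at most $4(\delta-1)+4(N-n)=4(m-1)$ real equations. Hence they have a solution with $\|\q x\|_2=1$. Using \eqref{eq:err}, then the second condition, and then the first, we obtain
\begin{align*}
(1+\sqrt3)\varepsilon&\ge\|\op L\q D(\qmu)\op R\q x\|_2
\ge\sigma_{\min}\|\q D(\qmu)\op R\q x\|_2
\ge\eta\,\sigma_{\min}\|\q D^{(0)}\op R\q x\|_2\\
&\ge\frac\eta\kappa\|\op L\q D^{(0)}\op R\q x\|_2\ge\frac\eta\kappa(1-\varepsilon).
\end{align*}
Since $\eta/\kappa\le1$, it follows that $\eta/\kappa\le(2+\sqrt3)\varepsilon\le4\varepsilon$.
\end{proof}

\subsection{Orthogonal Transforms}

For square orthogonal transforms, the best mean square error can be found exactly. In this subsection $\q C$ has a \emph{white} random kernel: the $4n$ real coordinates of $\q c$ are uncorrelated, with mean zero and variance $1/(4n)$. Thus $\E\|\q C\|_F^2=n$. Since $\bo W$ is orthogonal, the real coordinates of all the $\breve a_k,\breve b_k,\breve h_r$ are also uncorrelated with mean zero. Their variance is $1/8$ for $\breve a_k,\breve b_k$ and $1/4$ for $\breve h_r$.

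Write $(\breve e_0,\breve e_1,\breve e_2,\breve e_3)=(1,\qi,\qj,\qk)$. We use the elementary identity
\begin{equation}\label{eq:avg}
\sum_{\alpha=0}^3\breve e_\alpha\,\breve q\,\breve e_\alpha^*=4\re\breve q .
\end{equation}
It shows that the real trace of $\breve x\mapsto\breve p\breve x\breve q$ is $4\re\breve p\,\re\breve q$. Consequently the sixteen maps $\breve x\mapsto\breve e_\alpha\breve x\breve e_\beta$ form an orthonormal basis of the real-linear maps $\Q\to\Q$, for the norm $\|\cdot\|_F$.

\begin{lemma}\label{lem:moment}
Let $\q\Lambda_I$ be one of the diagonal blocks in \eqref{eq:fourier}, with index set $I$ of size one or two. For a white kernel and fixed $\q u,\q v\in\Q^{|I|}$,
\[
\E|\q u^*\q\Lambda_I\q v|^2=\frac{\|\q u\|_2^2\,\|\q v\|_2^2}{|I|}.
\]
\end{lemma}

\begin{proof}
For $|I|=1$ this follows from $\E|\breve h_r|^2=1$. For $|I|=2$ we have $\q\Lambda_I\q v=\breve a_k\q v+\breve b_k\bo J\q v$. Let $\bo S$ be the entrywise real part of $\q v\q v^*$. It is a real symmetric matrix of order two with trace $\|\q v\|_2^2$. By \eqref{eq:avg},
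\[
\E\big[(\q\Lambda_I\q v)(\q\Lambda_I\q v)^*\big]=\tfrac12(\bo S+\bo J\bo S\bo J^T)=\tfrac12\|\q v\|_2^2\,\bo I_2 .
\]
Multiply by $\q u^*$ on the left and by $\q u$ on the right.
\end{proof}

Let $\Omega\subseteq\{1,\ldots,n\}^2$ be any set of positions. For orthogonal maps $\op U,\op V$ of $\R^{4n}$, define
\[
\mathcal E_\Omega(\op U,\op V)=\E\min_{\q D}\|\q C-\op U^T\q D\op V\|_F^2,
\]
where $\q D$ ranges over the quaternion matrices that vanish outside $\Omega$.

\begin{theorem}\label{thm:mse}
Let the kernel be white, and let $\qmu$ be a unit pure quaternion. For every $\Omega$ there are permutation matrices $\bo P_1,\bo P_2$ such that
\[
\mathcal E_\Omega(\bo P_1\q F_{\qmu},\bo P_2\q F_{\qmu})\le\mathcal E_\Omega(\op U,\op V)
\]
for all orthogonal maps $\op U,\op V$ of $\R^{4n}$. If $\Omega$ is the set of positions allowed by a pattern $\ell$ of order $n$, the minimum equals
\[
\max\Big\{0,\ n+m-\sum_i\lfloor3\ell_i/2\rfloor\Big\},
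\]
and it is attained with $\bo P_1=\bo P_2$.
\end{theorem}

\begin{proof}
Let $\q\Lambda=\bo W\q C\bo W^T$, $\op U_1=\op U\bo W^T$ and $\op V_1=\op V\bo W^T$, so that $\op U\q C\op V^T=\op U_1\q\Lambda\op V_1^T$. Regard this map as an $n\times n$ array of real-linear maps $\Q\to\Q$. Let $\breve x\mapsto\breve\gamma_{pq}\breve x$ be the orthogonal projection of its $(p,q)$ entry onto the left multiplications. Then
\begin{equation}\label{eq:proj}
\mathcal E_\Omega(\op U,\op V)=n-\sum_{(p,q)\in\Omega}\E|\breve\gamma_{pq}|^2 .
\end{equation}

Expand the $p$th block column of $\op U_1^T$ and the $q$th block column of $\op V_1^T$ as
\[
\breve x\mapsto\sum_\alpha\q u_{p\alpha}\,\breve x\,\breve e_\alpha,\qquad
\breve x\mapsto\sum_\beta\q v_{q\beta}\,\breve x\,\breve e_\beta,\qquad\q u_{p\alpha},\q v_{q\beta}\in\Q^n .
\]
The $(p,q)$ entry of $\op U_1\q\Lambda\op V_1^T$ is then $\breve x\mapsto\sum_{\alpha,\beta}(\q u_{p\alpha}^*\q\Lambda\q v_{q\beta})\,\breve x\,\breve e_\beta\breve e_\alpha^*$. The terms with $\alpha\ne\beta$ are orthogonal to all left multiplications. Hence
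\[
\breve\gamma_{pq}=\sum_\alpha\q u_{p\alpha}^*\q\Lambda\q v_{q\alpha}.
\]

Put $x_{pt}=\sum_\alpha|(\q u_{p\alpha})_t|^2$ and $y_{qt}=\sum_\alpha|(\q v_{q\alpha})_t|^2$. The number $x_{pt}$ is one quarter of the sum of squares of the real $4\times4$ block of $\op U_1$ in position $(p,t)$. Since $\op U_1$ is orthogonal, $\bo X=(x_{pt})$ is doubly stochastic. The same holds for $\bo Y=(y_{qt})$.

Let $\bo M$ be the real block diagonal matrix with the same blocks as \eqref{eq:fourier}, all entries of the block $I$ being $1/|I|$. Different blocks of $\q\Lambda$ make uncorrelated contributions to $\breve\gamma_{pq}$. The triangle inequality in $L^2$, Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality give
\begin{align*}
\E|\breve\gamma_{pq}|^2
&\le\sum_I\frac1{|I|}\Big(\sum_\alpha\|(\q u_{p\alpha})_I\|_2\,\|(\q v_{q\alpha})_I\|_2\Big)^2\\
&\le\sum_I\frac1{|I|}\Big(\sum_{t\in I}x_{pt}\Big)\Big(\sum_{t\in I}y_{qt}\Big)=(\bo X\bo M\bo Y^T)_{pq}.
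\end{align*}
By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. The last expression is bilinear in $\bo X,\bo Y$, so \eqref{eq:proj} yields
\begin{equation}\label{eq:perm}
\mathcal E_\Omega(\op U,\op V)\ge n-\max_{\bo P_1,\bo P_2}\sum_{(p,q)\in\Omega}(\bo P_1\bo M\bo P_2^T)_{pq},
\end{equation}
where the maximum is over permutation matrices.

With its rows suitably ordered, the Fourier matrix is
\[
\q F_{\qmu}=\Diag(\q Z,\ldots,\q Z,\bo I_{n-2m})\bo W,\qquad
\q Z=\frac1{\sqrt2}\begin{pmatrix}1&-\qmu\\1&\qmu\end{pmatrix},
\]
and $\q Z$ is unitary. By Lemma~\ref{lem:moment}, the mean squared moduli of the entries of $\q F_{\qmu}\q C\q F_{\qmu}^*$ form exactly the matrix $\bo M$. Therefore the maximizing permutations give equality in \eqref{eq:perm} for $\op U=\bo P_1\q F_{\qmu}$ and $\op V=\bo P_2\q F_{\qmu}$.

Now let $\Omega$ come from a pattern $\ell$ of order $n$, and put $\tau=\sum_i\lfloor\ell_i/2\rfloor$. The entries of $\bo M$ sum to $n$, so the minimum error is the least total weight of $\bo P_1\bo M\bo P_2^T$ outside $\Omega$. The permutations assign each row and each column of $\bo M$ to a block of $\ell$.

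Consider a 2-by-2 block of $\bo M$. If three of its entries fall in $\Omega$, then its two rows and two columns are all assigned to the same block of $\ell$. This can happen for at most $\tau$ of the $m$ blocks. Each of the others has at least two entries outside $\Omega$, and so contributes at least $1$. The error is thus at least $\max(0,m-\tau)$.

To attain this value, take $\bo P_1=\bo P_2$ and place $\min(m,\tau)$ index pairs inside blocks of $\ell$. The diagonal of $\bo M$ stays in $\Omega$, so each remaining pair contributes at most $1$. Finally, $m-\tau=n+m-\sum_i\lfloor3\ell_i/2\rfloor$.
\end{proof}

\begin{remark}
For the diagonal pattern, every pair of orthogonal transforms loses at least the fraction $m/n$ of the expected energy, and the Fourier transform loses exactly this fraction. For $G=\mathbb Z_n$ it tends to $1/2$.
\end{remark}

\section{Applications}

\subsection{Application in Quaternion Convolution}

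The convolution of $\q c,\q x\in\Q^n$ over $G$ is $\q C\q x$. By a \emph{bilinear formula with $N$ quaternion products} we mean an identity
\[
\q C\q x=\sum_{t=1}^N\op L_t\big(f_t(\q c)\,g_t(\q x)\big)\qquad\text{for all }\q c,\q x,
\]
with real-linear maps $f_t,g_t:\Q^n\to\Q$ and $\op L_t:\Q\to\Q^n$. Any of the products may also be taken in the opposite order.

\begin{corollary}\label{cor:conv}
The least number of quaternion products in a bilinear formula for convolution over $G$ is $n+m$. For cyclic convolution of length $n$, it is $\lfloor(3n-1)/2\rfloor$.
\end{corollary}

\begin{proof}
Algorithm~\ref{alg} gives a formula with $n+m$ products. Conversely, conjugation is real-linear and $\breve q\breve p=(\breve p^*\breve q^*)^*$, so we may assume that every product has the displayed order. A formula is then a factorization \eqref{eq:LDR} with $\q D=\Diag(f_1(\q c),\ldots,f_N(\q c))$, and Corollary~\ref{cor:diag} gives $N\ge n+m$.
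\end{proof}

This corollary counts quaternion products. It does not assert a saving in real operations over the Fourier method, whose 2-by-2 blocks have additional structure.

\subsection{Application in the Tensor $t$-Product}

For a tensor $\breve{\mathcal T}\in\Q^{n_1\times n_2\times n}$, let $\bcirc(\breve{\mathcal T})$ be the block circulant matrix whose first block column consists of the frontal slices. The $t$-product is multiplication by this matrix \cite{KM,PN}.

\begin{corollary}\label{cor:tensor}
Let $N=\lfloor(3n-1)/2\rfloor$, and let $\bo U,\bo V$ be as in Algorithm~\ref{alg} for $G=\mathbb Z_n$. Every $\breve{\mathcal T}\in\Q^{n_1\times n_2\times n}$ satisfies
\[
\bcirc(\breve{\mathcal T})=(\bo U^T\otimes\bo I_{n_1})\Diag(\q D_1,\ldots,\q D_N)(\bo V\otimes\bo I_{n_2})
\]
for some $\q D_t\in\Q^{n_1\times n_2}$. No smaller $N$ works for all $\breve{\mathcal T}$, even if $\bo U^T$ and $\bo V$ are replaced by arbitrary fixed quaternion matrices.
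\end{corollary}

\begin{proof}
Apply Algorithm~\ref{alg} to each tube of $\breve{\mathcal T}$. For the lower bound, take the $(1,1)$ entry of every block on both sides and apply Corollary~\ref{cor:diag}.
\end{proof}

Thus a $t$-product splits into $\lfloor(3n-1)/2\rfloor$ independent products of quaternion matrices of the slice sizes. This number exceeds $n$ when $n\ge3$. Hence, for $n\ge3$, the unitary quaternion matrices sought in \cite[Question 2]{ZN} do not exist.

\section{Conclusion}

We have classified the block patterns that fixed real-linear transforms can give to all quaternion circulant matrices over a finite abelian group. The pattern of Pan and Ng cannot be refined by square transforms. Each extra coordinate removes one 2-by-2 block, and $n+m$ coordinates are necessary and sufficient for a diagonal form.

Two questions remain open. Theorem~\ref{thm:robust} does not exclude arbitrarily accurate diagonal approximation below the threshold by transforms whose condition numbers tend to infinity. Also, Theorem~\ref{thm:single} treats only diagonal patterns, and we do not know the analogue of \eqref{eq:crit} for a single transform.

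\end{document}
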